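# Sharp Risk of Kernel Ridge Regression on General Domains in Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li, Lu and Lin determined the order of the risk of kernel ridge regression (KRR) under three approximation conditions, and derived its optimal rates on the sphere when $n\asymp d^\gamma$. We determine the bias and the variance separately, each up to a factor $1+o_{\mathbb P}(1)$, for every square-integrable target. The main hypothesis is a weak concentration property of quadratic forms. It follows from the first of their three conditions and their leverage bound. It also holds for Gaussian, Laplace, inner product and neural tangent kernels on any suitably normalized distribution with concentration of measure, for all $\gamma>0$ and all $\lambda\in[0,1]$. This covers interpolation and the peaks at integer $\gamma$, and requires no knowledge of the eigenfunctions. We then obtain the exact rates, the minimax rates and the constant of the saturation effect for non-degenerate distributions satisfying a Poincaré inequality. Without non-degeneracy, KRR can be rate-suboptimal even when the source exponent is $s=1$.

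## 1 Introduction

Wide neural networks in the lazy regime behave like kernel methods (Jacot et al., 2018), which has made KRR a standard model for the study of generalization. In fixed dimension its rates are governed by capacity and source conditions (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020). When $n\asymp d^\gamma$, the spectrum changes with $n$ and finer quantities are needed.

In the notation of Section 3.1, Theorem 1 of Zhang et al. (2024) states that the conditional risk is

$$\Theta_{\mathbb P}\big(\sigma^2\mathcal N_2(\lambda)/n+\mathcal M_2(\lambda)\big).$$

It assumes pointwise bounds on weighted sums of squared eigenfunctions, together with

$$\frac{\mathcal N_1\ln n}{n}\to0,\qquad \frac{\mathcal N_1^2\ln n}{n}=o(\mathcal N_2),\qquad \frac{\mathcal N_1^{1/2}\mathcal M_1}{n}=o(\mathcal M_2^{1/2}). \tag{1}$$

Here $\mathcal M_1$ is the supremum norm of the population residual. On the sphere they deduce minimax optimality for source exponents $s\le1$ and saturation for $s>1$. They leave general kernels and domains open.

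Later work has extended these orders, or proved sharp formulas under strong moment conditions on the eigenfunctions and the target. Can the sharp risk be found from properties of the kernel and the data that can be checked directly? We show that it can. Our contributions are as follows.

- **A sharp general theorem.** Theorem 1 gives the bias and the variance with vanishing relative error for every target in $L^2$, and allows $\lambda=0$. In the setting of (1), with $\mathcal N_2$ bounded below, it removes the second and third conditions and replaces $\Theta_{\mathbb P}$ by $1+o_{\mathbb P}(1)$ (Corollary 3).
- **General kernels and domains.** The theorem applies to Hölder feature maps on spaces with concentration of measure (Theorem 4). For the standard kernels it gives the entire learning curve at every $\gamma>0$ (Proposition 5). No symmetry, independence of coordinates or hypercontractivity is assumed.
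- **Rates beyond the sphere.** The spherical rates persist under a Poincaré inequality and a non-degeneracy condition, with no logarithmic loss and no excluded $\gamma$ (Theorems 6 and 7). Shrinking a single coordinate can destroy the minimax optimality of KRR at $s=1$ (Proposition 8).

### 1.1 Related work

One line of work determines orders. Zhou et al. (2026) remove the eigenfunction hypotheses of Zhang et al. and treat product kernels. Their general theorem needs a source condition, $\mathcal N_2\gtrsim1$, $n\lambda\to\infty$ and $\ln n/(n\lambda^2)=o(\mathcal N_2)$. Lu et al. (2026) obtain the orders along the whole regularization path on the sphere, for a class of spectral algorithms. They also treat KRR on general domains for non-integer $\gamma$, assuming spectral scaling, hypercontractivity and concentration of the tail diagonal. The exact minimax risk on the sphere is due to Lu et al. (2024). Thus the orders in Theorems 6 and 7 are known on the sphere, and partly known elsewhere.

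A second line concerns sharp formulas. The expression (4) below goes back to Sollich (1999), Bordelon et al. (2020) and Jacot et al. (2020). Rigorous asymptotics are known on the sphere (Ghorbani et al., 2021; Hu and Lu, 2022; Xiao et al., 2022), and for more general data when $n\asymp d^2$ (Pandit et al., 2024). Cheng and Montanari (2024) prove relative error bounds when the whitened features are independent or convexly concentrated.

The closest result is that of Misiakiewicz and Saeed (2024). They assume hypercontractivity and a Hanson–Wright type inequality for the leading eigenfunctions, concentration of the remaining kernel matrix, and moment bounds on the target. They ask for weaker and more interpretable hypotheses, which Theorem 4 supplies, although their error rates are better where they apply. As Lu et al. (2026) point out, their spherical specialization excludes the source-condition targets with $s>0$. Rizzi et al. (2026) verify their hypotheses for polynomial kernels and targets on anisotropic Gaussian data. Cheng (2026) studies dimension-free laws for spectral filters; we have not compared its hypotheses with ours.

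Two ideas in our proof are borrowed. Replacing the population covariance by samples one at a time is the martingale interpolation of Cheng and Montanari (2024). Weak concentration of quadratic forms is the classical condition for the Marchenko–Pastur law (Bai and Zhou, 2008; Yaskov, 2016), and El Karoui (2009) and Louart and Couillet (2018) derive such bounds from concentration of measure. See Ma and Misiakiewicz (2026) for local laws under quadratic-form concentration. Our addition is that two traces evolve almost deterministically along the interpolation. Once they are controlled, second moments of the target suffice.

## 2 Preliminaries

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i\sim\mu$ on $\mathcal X$ and regression function $f\in L^2=L^2(\mu)$. The space, the measure, the kernel and $f$ may depend on $n$.

**Assumption 1.** The kernel $k$ is measurable, its RKHS $\mathcal H$ is separable, and $k(x,x)\le\kappa^2$.

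**Assumption 2.** $\mathbb E[(y-f(x))^2\mid x]=\sigma^2>0$ almost surely.

The constants $\kappa$ and $\sigma$ are fixed. With $X=(x_1,\dots,x_n)$, the KRR estimator is

$$\hat f_\lambda(x)=\mathbb K(x,X)\big(\mathbb K(X,X)+n\lambda I\big)^{-1}\mathbf y,$$

where the pseudoinverse is used at $\lambda=0$. Its conditional risk is

$$\mathcal E(\lambda)=\mathbb E\big[\|\hat f_\lambda-f\|^2\mid X\big]=\mathbf{Bias}^2(\lambda)+\mathbf{Var}(\lambda),\qquad \mathbf{Bias}^2(\lambda)=\big\|\mathbb E[\hat f_\lambda\mid X]-f\big\|^2 .$$

*Notations.* The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the norm of an operator, and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. The Euclidean norm of a vector or tensor is $|\cdot|$. We write $A\preceq B$ if $B-A$ is positive semidefinite. Regularization parameters are deterministic.

### 2.1 Integral operator and interpolation space

Let $S:\mathcal H\to L^2$ be the inclusion and $k_x=k(x,\cdot)$. Put $T=S^*S=\mathbb E[k_x\otimes k_x]$ and $L=SS^*$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $L$, with orthonormal eigenfunctions $e_i$. Then $\sum_i\lambda_i\le\kappa^2$. When $\lambda=0$ we require more than $n$ positive eigenvalues.

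For $s>0$, the space $[\mathcal H]^s$ consists of the functions $f=\sum_if_ie_i$ with $\|f\|_{[\mathcal H]^s}^2=\sum_i\lambda_i^{-s}f_i^2<\infty$.

## 3 Main results

### 3.1 The risk of KRR in the general case

For $t>0$ let $f_t=(T+t)^{-1}S^*f$ and

$$\mathcal N_j(t)=\sum_i\Big(\frac{\lambda_i}{\lambda_i+t}\Big)^j,\qquad \mathcal N_\infty(t)=\operatorname*{ess\,sup}_x\,\langle k_x,(T+t)^{-1}k_x\rangle_{\mathcal H},\qquad \mathcal M_2(t)=\|f-f_t\|^2 .$$

We have $\mathcal N_2\le\mathcal N_1\le\mathcal N_\infty\le\kappa^2/t$. The *effective regularization* $\lambda_*$ is the unique positive solution of

$$n(1-\lambda/\lambda_*)=\mathcal N_1(\lambda_*).$$

It satisfies $\lambda\le\lambda_*\le\lambda+\kappa^2/n$. We set

$$\nu=\mathcal N_2(\lambda_*)/n,\qquad r=f-f_{\lambda_*}.$$

**Assumption 3.** There are $\omega\ge1$ and $\delta\ge1/n$ such that, with $\bar\lambda=\omega\lambda_*$ and $\bar P=\bar\lambda(T+\bar\lambda)^{-1}$:

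- (a) $\mathcal N_\infty(\bar\lambda)\le n/(300\ln n)$;
- (b) for every operator $0\preceq Q\preceq\bar P$,

$$\mu\big\{x:\ |\langle k_x,Qk_x\rangle_{\mathcal H}-\operatorname{tr}(TQ)|>\delta\, n\lambda_*\big\}\le n^{-3}.$$

Part (a) holds for all large $\omega$ and only fixes a scale. In our applications $\omega=O(\ln n)$.

**Theorem 1.** For $c_0,\beta\in(0,1)$ there are $C,\varepsilon_0>0$, depending only on $c_0$ and $\beta$, with the following property. Let $\lambda\ge0$ and $f\in L^2$. Suppose that Assumptions 1–3 hold, and that

$$\varepsilon:=\omega^2\delta\le\varepsilon_0,\qquad c_0\le\mathcal N_2(\lambda_*)\le(1-c_0)n .$$

Then, with probability at least $1-\beta$,

$$\Big|\mathbf{Var}(\lambda)-\frac{\sigma^2\nu}{1-\nu}\Big|\le C\varepsilon^{1/3}\sigma^2\nu, \tag{2}$$

$$\Big|\mathbf{Bias}^2(\lambda)-\|r\|^2-\frac{\nu}{1-\nu}\|r\|_n^2\Big|\le C\varepsilon^{1/2}\|r\|^2 . \tag{3}$$

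Replacing $\|r\|_n^2$ by its mean gives the deterministic risk

$$\mathcal R(\lambda)=\frac{\sigma^2\nu+\mathcal M_2(\lambda_*)}{1-\nu}. \tag{4}$$

**Corollary 2.** Suppose that the hypotheses of Theorem 1 hold along a sequence, with $c_0$ fixed and $\varepsilon\to0$. Then $\mathcal E(\lambda)=\Theta_{\mathbb P}(\mathcal R(\lambda))$. Moreover, $\mathcal E(\lambda)=(1+o_{\mathbb P}(1))\mathcal R(\lambda)$ in each of the following cases:

- (i) $\nu\to0$;
- (ii) $\|f\|_{[\mathcal H]^s}$ is bounded for some $s>0$;
- (iii) $r^2/\|r\|^2$ is uniformly integrable.

*Remark.* The empirical norm in (3) cannot be replaced by $\|r\|^2$ in general. Suppose that $n\lambda_*\gtrsim1$, $\nu\gtrsim1$ and $f=\mathbf 1_B$ with $0<\mu(B)\le n^{-3}$. Then $\|f_{\lambda_*}\|\le\kappa^2\mu(B)/\lambda_*=o(\|f\|)$. With high probability the sample misses $B$, so $\mathbf{Bias}^2=\|f\|^2\sim\mathcal M_2(\lambda_*)$. The factor $(1-\nu)^{-1}$ is absent.

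**Corollary 3.** Let Assumptions 1 and 2 hold, and let $\lambda>0$ satisfy $\mathcal N_\infty(\lambda)\le n/(300\ln n)$ and $\mathcal N_2(\lambda)\gtrsim1$. Then, for every sequence of targets in $L^2$,

$$\mathcal E(\lambda)=(1+o_{\mathbb P}(1))\Big(\frac{\sigma^2\mathcal N_2(\lambda)}n+\mathcal M_2(\lambda)\Big).$$

Zhang et al. assume $\mathcal N_\infty\lesssim\mathcal N_1$, so the first condition in (1) already gives the bound on $\mathcal N_\infty$. That bound also holds for every bounded kernel and every distribution once $\lambda\ge300\kappa^2\ln n/n$. Our only additional requirement is $\mathcal N_2\gtrsim1$, which holds whenever $\lambda=O(\lambda_1)$.

### 3.2 Applications to general kernels and domains

From now on $n\asymp d^\gamma$ with $\gamma>0$ fixed, and constants do not depend on $d$.

**Assumption 4.** The space $\mathcal X$ is a metric space, and:

- (a) $\mu\{x:\operatorname{dist}(x,A)>t\}\le Ce^{-t\sqrt d/C}$ for all $t>0$ and all $A$ with $\mu(A)\ge1/2$;
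- (b) $\|k_x-k_{x'}\|_{\mathcal H}\le C\operatorname{dist}(x,x')^\alpha$ for a fixed $\alpha\in(0,1]$;
- (c) $\lambda\in[0,1]$, $\lambda_1\gtrsim1$ and $n\lambda+\sum_{i>2n}\lambda_i\gtrsim1$.

**Theorem 4 (Sharp risk under concentration of measure).** Under Assumptions 1, 2 and 4, the hypotheses of Theorem 1 hold for large $d$, with $c_0$ fixed and

$$\varepsilon=O\big((\ln d)^{2+\alpha}d^{-\alpha/2}+(\ln d)^2/n\big).$$

Hence (2), (3) and Corollary 2 apply.

**Proposition 5.** Let $\mu$ be a measure on a Euclidean space satisfying Assumption 4(a), $|\mathbb Ex|^2\lesssim1/d$ and $\mathbb E|x|^2\asymp1$. Then Assumption 4 holds, for all $\gamma>0$ and all $\lambda\in[0,1]$, for:

- (i) the Gaussian kernel $e^{-b|x-x'|^2}$ and the Laplace kernel $e^{-b|x-x'|}$, with $b>0$ fixed;
- (ii) the kernel $\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_ja_jt^j\in C^\infty[-1,1]$ is fixed with all $a_j>0$, if $\mu$ is supported in the unit ball;
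- (iii) the two-layer ReLU neural tangent kernel, if $\mu$ is supported on the unit sphere.

Examples include $N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\lesssim1/d$. They also include every centered $O(1)$-Lipschitz image of $N(0,I/d)$ with $\mathbb E|x|^2\asymp1$. The parameter $d$ need not be the ambient dimension.

### 3.3 Applications to rates under the source condition

**Assumption 5.** The measure $\mu$ is supported in the unit ball of $\mathbb R^d$. The kernel is Gaussian or as in Proposition 5(ii). Moreover:

- (a) $|\mathbb Ex|^2\lesssim1/d$, $\mathbb E|x|^2\gtrsim1$, and $\operatorname{Var}_\mu F\le(C/d)\,\mathbb E|\nabla F|^2$ for all smooth $F$;
- (b) for each fixed $j$, every polynomial $F$ of degree at most $j$ equals $\sum_{l\le j}\langle W_l,x^{\otimes l}\rangle$ almost everywhere, for some tensors with $\sum_l|W_l|^2\le C_jd^j\|F\|^2$.

The uniform measures on the sphere and on $[-d^{-1/2},d^{-1/2}]^d$ satisfy (a) and (b). Both properties survive multiplication by any density bounded above and below, and any well-conditioned linear contraction (Appendix B.2).

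Let $D_j$ be the dimension in $L^2$ of the polynomials of degree at most $j$. Put $D_{-1}=0$ and $\mathcal I_j=\{D_{j-1}+1,\dots,D_j\}$.

**Assumption 6.** For fixed $s,R>0$, we have $\|f\|_{[\mathcal H]^s}\le R$, and $\sum_{i\in\mathcal I_j}\lambda_i^{-s}f_i^2\gtrsim1$ for $0\le j\le\lfloor\gamma\rfloor+1$.

**Theorem 6 (Exact rates).** Let Assumptions 2, 5 and 6 hold. Put $\tilde s=\min\{s,2\}$, $p=\lfloor\gamma/(1+\tilde s)\rfloor$ and

$$\zeta=\min\Big\{\gamma-p,\ \frac{\gamma-p+1+p\tilde s}2,\ (p+1)\tilde s\Big\}.$$

(i) For every sequence $\lambda\in[0,1]$, we have $\mathcal E(\lambda)=(1+o_{\mathbb P}(1))\mathcal R(\lambda)$. With $t=\max\{\lambda,d^{-\gamma}\}$ and $q=\lfloor\log_d(1/t)\rfloor$,

$$\mathcal R(\lambda)\asymp d^{q-\gamma}+t^{-2}d^{-q-1-\gamma}+t^2d^{(2-\tilde s)q}+d^{-(q+1)\tilde s}. \tag{5}$$

(ii) We have $\min_{\lambda\in[0,1]}\mathcal R(\lambda)\asymp d^{-\zeta}$. This order is attained at $\lambda=d^{-p-(\zeta-p\tilde s)/2}$.

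(iii) If the middle term in $\zeta$ is strictly the smallest, then

$$\min_{\lambda\in[0,1]}\mathcal R(\lambda)=(2+o(1))\,\frac{\sigma}{\sqrt n}\Big(\sum_{i>D_p}\lambda_i^2\Big)^{1/2}\Big(\sum_{i\le D_p}\frac{f_i^2}{\lambda_i^2}\Big)^{1/2}.$$

The exponent $\zeta$ agrees with Theorems 2 and 3 of Zhang et al. (2024). Their factor $\ln^2d$ at $p=0$ and their restriction $\gamma>3s/(2s+2)$ for $s\le1/2$ do not appear.

**Theorem 7 (Minimax lower bound).** Let Assumption 5 hold and let the noise be $N(0,\sigma^2)$. Put $p_0=\lfloor\gamma/(1+s)\rfloor$ and $\zeta_0=\min\{\gamma-p_0,(p_0+1)s\}$. For some $c>0$ and all large $d$,

$$\inf_{\hat f}\ \sup_{\|f\|_{[\mathcal H]^s}\le R}\mathbb P\big(\|\hat f-f\|^2\ge cd^{-\zeta_0}\big)\ge\frac17 .$$

The rate $d^{-\zeta_0}$ is attained in probability, uniformly over the ball, by KRR if $s\le1$ and by a projection estimator if $s\ge1$.

In particular, KRR saturates for every $s>1$. For instance, $\zeta=(\gamma+1)/2<\zeta_0$ when $1<\gamma<2\tilde s-1$. Optimality at $s=1$ can fail without Assumption 5(b).

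**Proposition 8.** Let $x=(d^{-5/6}\xi_1,d^{-1/2}\xi_2,\dots,d^{-1/2}\xi_d)$, with $\xi$ uniform on $[-1,1]^d$. Let $k$ be as in Proposition 5(ii), let Assumption 2 hold, and let $n\asymp d^3$. There is a target with $\|f\|_{\mathcal H}=1$ such that $\mathcal E(\lambda)=\Omega_{\mathbb P}(d^{-5/3})$ for every sequence $\lambda\in[0,1]$. The minimax risk over the unit ball of $\mathcal H$ is $O(d^{-2})$.

## 4 Conclusion and discussion

Concentration of measure and Hölder continuity of the feature map determine the risk of KRR, as long as the explicit or self-induced regularization is at least of order $1/n$. Under a source condition, the eigenfunctions enter only through the coefficients of the target. Minimax optimality is more delicate, since one eigenvalue between two spectral blocks can destroy it.

We have not optimized the powers of $\varepsilon$ in Theorem 1. The theorem does not cover $\nu\to1$, data-dependent $\lambda$, or other spectral algorithms. For mixtures whose components have different norms, Assumption 3(b) can fail when $\lambda\lesssim1/n$. We expect an effective regularization depending on $x$ to be needed there.

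## Appendix A. Proof of Theorem 1

We construct an interpolation and control two traces along it. We then treat the variance and the bias in turn.

Until Section A.5 we assume $\lambda>0$. Dividing $k$ and $\lambda$ by $n\lambda_*$ changes neither the estimator nor Assumption 3. We may therefore assume

$$n\lambda_*=1,\qquad \eta:=n\lambda\in(0,1],\qquad \bar P=(I+nT/\omega)^{-1}.$$

Constants depend only on $c_0$ unless stated otherwise. We take $\varepsilon$ small and use $1/n\le\delta\le\omega\delta\le\varepsilon$ freely. In particular, $n$ is large.

### A.1 Interpolation between the population and the sample

Define

$$P_{m,t}=\Big(I+tT+\frac1\eta\sum_{i\le m}k_{x_i}\otimes k_{x_i}\Big)^{-1},\qquad h_{m,t}=P_{m,t}\Big(tS^*f+\frac1\eta\sum_{i\le m}f(x_i)k_{x_i}\Big).$$

Let $P_m,h_m$ correspond to $t=n-m$, and let $P'_m,h'_m$ correspond to $t=n-m-1$. Put

$$\Gamma_m=SP_mS^*,\qquad r_m=f-h_m,\qquad g_m=h_m-h_0,$$

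and define $\Gamma'_m,r'_m,g'_m$ from $P'_m,h'_m$ in the same way. All of these depend only on $x_1,\dots,x_m$. We write $\mathbb E_m$ for expectation given these points. Note that $r_0=r$ and $\|r_n\|^2=\mathbf{Bias}^2$.

Let

$$z_m(x)=\eta+\langle k_x,P'_mk_x\rangle_{\mathcal H},\qquad \psi_m(x)=SP'_mk_x\in L^2 .$$

The identity $P_m^{-1}=(P'_m)^{-1}+T$ gives

$$\Gamma_m=\Gamma'_m(I+\Gamma'_m)^{-1},\qquad h'_m=h_m-P'_mS^*r_m,\qquad r'_m=(I+\Gamma'_m)r_m. \tag{6}$$

With $x=x_{m+1}$, the Sherman–Morrison formula gives

$$\Gamma_{m+1}=\Gamma'_m-\frac{\psi_m(x)\otimes\psi_m(x)}{z_m(x)},\qquad h_{m+1}=h'_m+\frac{r'_m(x)}{z_m(x)}P'_mk_x. \tag{7}$$

**Lemma 9.** With probability at least $1-n^{-2}$, we have $P'_m\preceq6\bar P$ for all $m<n$.

*Proof.* Let $n_0=\lfloor n/2\rfloor\ge n/3$. For $m<n_0$ we have $(P'_m)^{-1}\succeq I+nT/2\succeq\bar P^{-1}/2$.

For the remaining $m$, put $b_i=(T+\bar\lambda)^{-1/2}k_{x_i}$, $A=\mathbb E[b_i\otimes b_i]\preceq I$ and $B=\mathcal N_\infty(\bar\lambda)$. Then $\|A-b_i\otimes b_i\|\le B$. For any unit vector $v$,

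$$\mathbb E(A-b_i\otimes b_i)^2\preceq V:=B(A+v\otimes v).$$

Here $B\le\|V\|\le2B$ and $\operatorname{tr}V/\|V\|\le n$. Apply Lemma 13 to the first $n_0$ points, with failure probability $n^{-2}$. Its logarithmic factor satisfies $\ell\le4\ln n$, so $B\ell/n_0\le0.04$ and the deviation is at most $1/2$.

Thus $\hat T=n_0^{-1}\sum_{i\le n_0}k_{x_i}\otimes k_{x_i}$ satisfies $\hat T+\bar\lambda\succeq(T+\bar\lambda)/2$. Since $n_0/\eta\ge1/(3\bar\lambda)$, for $m\ge n_0$ we obtain $(P'_m)^{-1}\succeq\frac13(I+\hat T/\bar\lambda)\succeq\bar P^{-1}/6$. ∎

Suppose that $P'_m\preceq6\bar P$. Then $\|\Gamma'_m\|=\|(P'_m)^{1/2}T(P'_m)^{1/2}\|\le6\omega/n$, and hence

$$P'_m(TP'_m)^j\preceq(6\omega/n)^j\,6\bar P\qquad(j=0,1,2).$$

Let $G_m$ be the set of $x$ satisfying

$$\begin{aligned}
|z_m(x)-\eta-\operatorname{tr}\Gamma'_m|&\le6\delta,\\
\big|\|\psi_m(x)\|^2-\operatorname{tr}[(\Gamma'_m)^2]\big|&\le36\,\omega\delta/n,\\
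\big|\langle\psi_m(x),\Gamma'_m\psi_m(x)\rangle-\operatorname{tr}[(\Gamma'_m)^3]\big|&\le216\,\varepsilon/n^2 .
\end{aligned} \tag{8}$$

Assumption 3(b), applied to multiples of these three operators, gives $\mu(G_m^c)\le3n^{-3}$.

For $m<n$, let $E_m$ be the event that $P'_j\preceq6\bar P$ for all $j\le m$ and $x_{j+1}\in G_j$ for all $j<m$. Let $E_n=E_{n-1}\cap\{x_n\in G_{n-1}\}$. These events decrease, $E_m$ depends only on $x_1,\dots,x_m$, and

$$\mathbb P(E_n^c)\le4n^{-2}. \tag{9}$$

### A.2 Estimates along the interpolation

Put $\theta_m=1-\nu m/n\in[c_0,1]$ and $V_m=\nu/\theta_m$.

**Lemma 10.** Let $m<n$. On $E_m$, every $x\in G_m$ satisfies

$$z_m(x)=1+O(\omega\delta),\qquad n\|\psi_m(x)\|^2=V_m+O(\varepsilon).$$

*Proof.* Let $u_j=\eta+\operatorname{tr}\Gamma_j-1$ and $v_j=n\operatorname{tr}[\Gamma_j^2]$. The nonzero eigenvalues of $\Gamma_0$ are $n^{-1}\lambda_i/(\lambda_i+\lambda_*)$. The equation for $\lambda_*$ therefore gives $u_0=0$, and also $v_0=\nu$.

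Work on $E_m$. Suppose that $j\le m$, $|u_j|\le1/4$ and $v_j\le1+1/c_0$. By (6) and $\|\Gamma'_j\|\le6\omega/n$,

$$\operatorname{tr}[(\Gamma'_j)^2]=\frac{v_j+O(\omega\delta)}n,\qquad \operatorname{tr}\Gamma'_j-\operatorname{tr}\Gamma_j=\frac{v_j+O(\omega\delta)}n,$$

$$\operatorname{tr}[(\Gamma'_j)^2]-\operatorname{tr}[\Gamma_j^2]=2\operatorname{tr}[(\Gamma'_j)^3]+O(\omega^2/n^3),\qquad \operatorname{tr}[(\Gamma'_j)^3]=O(\omega/n^2).$$

For $x\in G_j$, (8) now gives

$$z_j(x)=1+u_j+O(\delta)\in[\tfrac12,\tfrac32],\qquad n\|\psi_j(x)\|^2=v_j+O(\omega\delta). \tag{10}$$

If $j<m$, take $x=x_{j+1}$ and abbreviate $z=z_j(x)$, $\psi=\psi_j(x)$. By (7),

$$u_{j+1}-u_j=\frac{v_j}n\Big(1-\frac1z\Big)+O\Big(\frac{\omega\delta}n\Big)=O\Big(\frac{|u_j|+\omega\delta}n\Big).$$

Also $\operatorname{tr}[\Gamma_{j+1}^2]=\operatorname{tr}[(\Gamma'_j)^2]-2\langle\psi,\Gamma'_j\psi\rangle/z+\|\psi\|^4/z^2$. Hence

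$$v_{j+1}-v_j=2n\operatorname{tr}[(\Gamma'_j)^3]\Big(1-\frac1z\Big)+\frac{n\|\psi\|^4}{z^2}+O\Big(\frac\varepsilon n\Big)=\frac{v_j^2}n+O\Big(\frac{\omega|u_j|+\varepsilon}n\Big).$$

Suppose that the provisional bounds on $u$ and $v$ hold at all indices up to $j$. The first recursion and the discrete Gronwall inequality give $|u_{j+1}|\le C\omega\delta$, and likewise at earlier indices. Since $V_{j+1}-V_j=V_j^2/n+O(n^{-2})$, the second recursion gives

$$|v_{j+1}-V_{j+1}|\le(1+C/n)|v_j-V_j|+C\varepsilon/n.$$

Therefore $|v_{j+1}-V_{j+1}|\le C\varepsilon$. The constants do not depend on $j$, so for small $\varepsilon$ the provisional bounds hold at $j+1$. Induction and (10) complete the proof. ∎

On $\mathcal H$ define $\|v\|_*^2=\|v\|^2+\|v\|_{\mathcal H}^2/n$. Then

$$v\otimes v\preceq\langle v,\bar P^{-1}v\rangle_{\mathcal H}\,\bar P\preceq n\|v\|_*^2\bar P.$$

Assumption 3(a) gives $\langle k_x,\bar Pk_x\rangle_{\mathcal H}\le\omega/6$ almost everywhere. Together with Assumption 3(b), this yields

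$$v(x)^2\le\omega n\|v\|_*^2\ \text{ a.e.},\qquad \mu\{v^2>2\delta n\|v\|_*^2\}\le n^{-3}. \tag{11}$$

Since $(P'_m)^2\preceq P'_m$, on $E_m$ we also have, for all $a\in L^2$,

$$\|P'_mS^*a\|_*\le\frac{7\omega}n\|a\|,\qquad \|P'_mk_x\|_*^2\le\frac{7\omega^2}n\ \text{ a.e.} \tag{12}$$

**Lemma 11.** For every $f\in L^2$,

$$\mathbb E\big[\mathbf 1_{E_{n-1}}\|r'_{n-1}-r\|^2\big]\le C(\nu+\varepsilon)\|r\|^2,\qquad \mathbb E\max_{m\le n}\mathbf 1_{E_m}\|g_m\|_*^2\le C\|r\|^2 .$$

*Proof.* With $x=x_{m+1}$, put

$$\Delta_m=\mathbf 1_{E_m}\Big(\mathbf 1_{G_m}(x)\frac{r'_m(x)}{z_m(x)}P'_mk_x-P'_mS^*r_m\Big).$$

By (6) and (7), $g_m=\sum_{j<m}\Delta_j$ on $E_m$. Moreover,

$$\mathbb E_m\Delta_m=\mathbf 1_{E_m}P'_mS^*\Big(\mathbf 1_{G_m}(z_m^{-1}-1)r'_m+\Gamma'_mr_m-\mathbf 1_{G_m^c}r'_m\Big).$$

The first two functions in parentheses have norm $O(\omega\delta)\|r_m\|$, and we apply the first bound in (12) to them. The third contributes $-\int_{G_m^c}r'_m(x)P'_mk_x\,d\mu$. By Cauchy–Schwarz and the second bound in (12), its $*$-norm is $O(\omega n^{-2})\|r_m\|$. Thus

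$$\|\mathbb E_m\Delta_m\|_*\le\frac{C\varepsilon}n\mathbf 1_{E_m}\|r_m\|.$$

Let $\bar\Delta_m=\Delta_m-\mathbb E_m\Delta_m$ and $b_m=\mathbb E[\mathbf 1_{E_m}\|r_m\|^2]$. Lemma 10 and $\|P'_mk_x\|_{\mathcal H}^2\le z_m(x)$ give

$$\mathbb E\|\bar\Delta_m\|^2\le C(\nu+\varepsilon)b_m/n,\qquad \mathbb E\|\bar\Delta_m\|_*^2\le Cb_m/n .$$

Orthogonality of martingale differences, and Cauchy–Schwarz for the drift, give

$$\mathbb E[\mathbf 1_{E_m}\|g_m\|^2]\le\frac{C(\nu+\varepsilon)}n\sum_{j<m}b_j .$$

Since $r_m=r-g_m$, we get $b_m\le2\|r\|^2+(C/n)\sum_{j<m}b_j$, and so $b_m\le C\|r\|^2$. The first claim follows from the last display and $r'_m-r=\Gamma'_mr_m-g_m$. The second follows from Doob's inequality for $\sum_j\bar\Delta_j$ in the $*$-norm, together with the drift bound. ∎

### A.3 Variance term

The coefficient of $y_n$ in $\hat f_\lambda$ is $\eta^{-1}P_nk_{x_n}=P'_{n-1}k_{x_n}/z_{n-1}(x_n)$. Let $\psi^{(j)},z^{(j)},E^{(j)}$ denote $\psi_{n-1}(x_n),z_{n-1}(x_n),E_n$ after exchanging $x_j$ and $x_n$. By symmetry,

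$$\mathbf{Var}=\sigma^2\sum_{j=1}^n\frac{\|\psi^{(j)}\|^2}{(z^{(j)})^2} .$$

By (9), the event $E=\bigcap_jE^{(j)}$ has probability at least $1-4/n$. On $E$, Lemma 10 gives $z^{(j)}=1+O(\varepsilon)$ and

$$\mathbf{Var}/\sigma^2=\nu/(1-\nu)+O(\varepsilon).$$

This proves (2) when $\nu\ge\varepsilon^{2/3}$.

Now suppose that $\nu<\varepsilon^{2/3}$, and put $\psi^\circ(x)=SP_0k_x$. For the target $k_x$, the residuals $r$ and $r'_{n-1}$ are $\psi^\circ(x)$ and $\psi_{n-1}(x)$. The events $E_m$ do not depend on the target. We may therefore apply Lemma 11 to $k_x$ and integrate over $x$. Since $\mathbb E\|\psi^\circ(x)\|^2=\nu/n$, this gives

$$\mathbb E\Big[\mathbf 1_E\sum_j\|\psi^{(j)}-\psi^\circ(x_j)\|^2\Big]\le C(\nu+\varepsilon)\nu\le C\varepsilon^{2/3}\nu. \tag{13}$$

The function $W(x)=n\|\psi^\circ(x)\|^2$ is the quadratic form of $nP_0TP_0\preceq P_0\preceq\bar P$. It has mean $\nu$ and is at most $\omega$. It exceeds $\nu+\delta$ with probability at most $n^{-3}$. Hence $\mathbb EW^2\le(\nu+\delta)\nu+\omega^2n^{-3}$. Using $n\nu\ge c_0$, we obtain

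$$\operatorname{Var}\Big(\frac1{n\nu}\sum_jW(x_j)\Big)\le\frac1n+\frac\delta{c_0}+\frac{\omega^2}{c_0^2n^2}\le C\varepsilon .$$

Apply Chebyshev's inequality here, Markov's inequality in (13), and the triangle inequality in $(L^2)^n$. With probability at least $1-\beta/2$, the event $E$ holds and

$$\sum_j\|\psi^{(j)}\|^2=\nu\big(1+O_\beta(\varepsilon^{1/3})\big).$$

Since $(1-\nu)^{-1}=1+O(\varepsilon^{2/3})$, this proves (2).

### A.4 Bias term

If $r=0$, then $f=0$ and there is nothing to prove. Otherwise normalize $\|r\|=1$ and put $Y_m=\|r_m\|^2-1$. Since $\theta_{m+1}V_{m+1}=\nu$ and $\theta_m=\theta_{m+1}+\nu/n$, telescoping gives

$$(1-\nu)Y_n-\nu\|r\|_n^2=\sum_{m<n}\theta_{m+1}\Big[Y_{m+1}-Y_m-\frac{V_{m+1}}n\big(Y_m+r(x_{m+1})^2\big)\Big]. \tag{14}$$

Let $w_m=P'_mS^*r'_m$, so that $w_m(x)=\langle\psi_m(x),r'_m\rangle$. By (7), the bracket in (14) is the value at $x_{m+1}$ of $\mathrm I+\mathrm{II}+\mathrm{III}$, where

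$$\begin{aligned}
\mathrm I(x)&=\|r'_m\|^2-\|r_m\|^2-2r'_m(x)w_m(x)/z_m(x),\\
\mathrm{II}(x)&=r'_m(x)^2\big(\|\psi_m(x)\|^2/z_m(x)^2-V_{m+1}/n\big),\\
\mathrm{III}(x)&=(V_{m+1}/n)\big(r'_m(x)^2-r(x)^2-Y_m\big).
\end{aligned}$$

Fix $M\ge1$, and let constants also depend on $M$. Work on the event $F_m=E_m\cap\{\|g_m\|_*\le M\}$. By (6) and (12), the norms $\|r_m\|$, $\|r'_m\|$ and $\|g'_m\|_*$ are $O(1)$, and $\|w_m\|_*=O(\omega/n)$.

Let $\tilde G_m$ be the set of $x\in G_m$ at which $v(x)^2\le2\delta n\|v\|_*^2$ for both $v=w_m$ and $v=g'_m$. By (11), $\mu(\tilde G_m^c)\le5n^{-3}$, and

$$w_m^2=O(\varepsilon/n)\quad\text{and}\quad (g'_m)^2=O(\delta n)\quad\text{on }\tilde G_m, \tag{15}$$

$$\|\mathbf 1_{\tilde G_m^c}v\|\le\frac{\sqrt{5\omega}}n\|v\|_*\quad\text{for all }v\in\mathcal H. \tag{16}$$

*Term I.* By (6),

$$\|r'_m\|^2-\|r_m\|^2=2\langle r'_m,\Gamma'_mr'_m\rangle+O(\omega^2/n^2),\qquad \langle r'_m,\Gamma'_mr'_m\rangle=\int r'_mw_m\,d\mu=O(\omega/n).$$

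Restricting this integral to $\tilde G_m$ costs $O(\omega^{3/2}/n^2)$, by (16). Inserting $1/z_m$ then costs $O(\omega\delta\cdot\omega/n)$, by Lemma 10. The leading terms cancel. Using (15) for the second moment, we get

$$\int_{\tilde G_m}\mathrm I\,d\mu=O(\varepsilon/n),\qquad \int_{\tilde G_m}\mathrm I^2\,d\mu=O(\varepsilon/n).$$

*Term II.* Lemma 10 gives $\int_{\tilde G_m}|\mathrm{II}|\,d\mu=O(\varepsilon/n)$.

*Term III.* The function $(r'_m)^2-r^2=g'_m(g'_m-2r)$ has integral $Y_m+O(\omega/n)$. By (16), its integral over $\tilde G_m^c$ is $O(\sqrt\omega/n)$. By (15), the integral of its square over $\tilde G_m$ is $O(\delta n)$. Hence

$$\int_{\tilde G_m}\mathrm{III}\,d\mu=O(\varepsilon/n),\qquad \int_{\tilde G_m}\mathrm{III}^2\,d\mu=O(\varepsilon/n).$$

Multiply the $m$-th summand of (14) by $\mathbf 1_{F_m}\mathbf 1_{\tilde G_m}(x_{m+1})$, and call the resulting sum $Z$. Terms I and III contribute a drift $O(\varepsilon)$ and a martingale of variance $O(\varepsilon)$. Term II contributes $O(\varepsilon)$ in $L^1$. Therefore $\mathbb E|Z|\le C_M\varepsilon^{1/2}$.

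By (9) and Lemma 11, all the indicators equal one except with probability $C/M^2+9n^{-2}$, where $C$ does not depend on $M$. Choose $M$ in terms of $\beta$, apply Markov's inequality to $Z$, and divide (14) by $1-\nu\ge c_0$. This proves (3) with probability at least $1-\beta/2$.

### A.5 Final proof of Theorem 1 and its corollaries

Sections A.3 and A.4 prove the theorem for $\lambda>0$. Let $\lambda=0$. Then $\mathcal N_1(\lambda_*)=n>\mathcal N_1(\bar\lambda)$, so $\lambda_*<\bar\lambda$. As $\lambda'\downarrow0$, the effective regularization decreases to $\lambda_*$. For small $\lambda'$ the hypotheses thus hold with the same $\bar\lambda$ and $\delta$, a smaller $\omega$, and $c_0/2$.

For each design, all quantities in (2) and (3) converge as $\lambda'\downarrow0$. Along a sequence $\lambda'\downarrow0$, the inequalities hold infinitely often with probability at least $1-\beta$. On that event they hold in the limit. ∎

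*Proof of Corollary 2.* Markov's inequality gives $\|r\|_n^2=O_{\mathbb P}(\|r\|^2)$. With (2) and (3), this proves the first claim. The two estimates also give

$$\mathcal E-\mathcal R=\frac\nu{1-\nu}\big(\|r\|_n^2-\|r\|^2\big)+o_{\mathbb P}(\mathcal R).$$

The first term is $O_{\mathbb P}\big(\min\{\nu,\|r\|^2/\sigma^2\}\,\mathcal R\big)$, which settles (i). In case (ii), $\|r\|^2\lesssim\lambda_*^{\min\{s,2\}}$ and $\nu\le\kappa^2/(n\lambda_*)$, so the minimum tends to zero. In case (iii), the weak law of large numbers gives $\|r\|_n^2/\|r\|^2\to1$ in probability. ∎

*Proof of Corollary 3.* Take $\omega=1$ and $\delta=1/(300\ln n)$. Since $\lambda_*\ge\lambda$, we have $\mathcal N_\infty(\lambda_*)\le\delta n$. Every quadratic form in Assumption 3(b) then lies in $[0,\delta n\lambda_*]$ almost everywhere, so Assumption 3 holds. Also $\nu\le\delta$ and $1-\delta\le\lambda/\lambda_*\le1$. Replacing $\lambda_*$ by $\lambda$ changes $\mathcal N_2$ and $\mathcal M_2$ by a factor of at most $(1-\delta)^{-2}$. Apply Corollary 2(i). ∎

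## Appendix B. Proofs for general kernels and domains

### B.1 Proof of Theorem 4 and Proposition 5

*Proof of Theorem 4.* Since $\mathcal N_1(\lambda_*)\le n$, we have $\lambda_i\le\lambda_*$ for $i>2n$. Thus $n\ge\sum_{i>2n}\lambda_i/(2\lambda_*)$. Together with $\lambda_*\ge\lambda$ and Assumption 4(c), this gives $n\lambda_*\gtrsim1$. Assumption 3(a) therefore holds with $\omega=C\ln n$.

Let $0\preceq Q\preceq\bar P\preceq I$ and $F(x)=\langle k_x,Qk_x\rangle_{\mathcal H}\in[0,\kappa^2]$. Then

$$|F(x)-F(x')|\le2\kappa\|k_x-k_{x'}\|_{\mathcal H}\le C\operatorname{dist}(x,x')^\alpha .$$

Apply Assumption 4(a), with $t=C'\ln n/\sqrt d$, to the sets where $F$ is at most and at least its median. Outside a set of measure $n^{-3}$, the function $F$ is within $Ct^\alpha$ of its median. Its mean is then within $Ct^\alpha+\kappa^2n^{-3}$ of the median. So Assumption 3(b) holds with $\delta=C(t^\alpha+1/n)$.

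Next, $\lambda_1\gtrsim1$ and $\lambda_*\le1+\kappa^2$ give $\mathcal N_2(\lambda_*)\gtrsim1$. Finally, put $b_i=\lambda_i/(\lambda_i+\lambda_*)$ and $u=\mathcal N_1(\lambda_*)/n\le1$. By Cauchy–Schwarz,

$$(nu)^2\le\sum_ib_i(1-b_i)\sum_i\frac{b_i}{1-b_i}\le n(u-\nu)\frac{\kappa^2}{\lambda_*}.$$

Hence $1-\nu\ge1-u+u^2n\lambda_*/\kappa^2\gtrsim1$. ∎

*Proof of Proposition 5.* For a unit vector $v$, the function $\langle x,v\rangle$ is 1-Lipschitz with mean $O(d^{-1/2})$. The function $|x|$ is also 1-Lipschitz, so it has bounded moments and concentrates around a number of order one. Thus, for independent $x,x'$ and fixed $j$,

$$\mathbb E\langle x,x'\rangle^{2j}\lesssim d^{-j}. \tag{17}$$

*Assumption 4(b).* It holds with $\alpha=1$ for the Gaussian kernel and $\alpha=1/2$ for the Laplace kernel, by $1-e^{-t}\le t$. In case (ii), smoothness and positivity give $\sum_ja_jj^q<\infty$ for every $q$. Since $|x^{\otimes j}-x'^{\otimes j}|\le j|x-x'|$ in the unit ball, we may take $\alpha=1$.

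In case (iii), up to normalization (Bietti and Mairal, 2019), the kernel is $\Phi(\langle x,x'\rangle)$ with

$$\Phi(t)=\frac{2t(\pi-\arccos t)+\sqrt{1-t^2}}\pi .$$

Its Taylor coefficients are nonnegative, and positive in every even degree. Also $\Phi(1)-\Phi(t)\lesssim\arccos t$, so we may take $\alpha=1/2$.

*Assumption 4(c).* In all cases $\lambda_1\ge\mathbb Ek(x,x')\gtrsim1$. Fix an even $j>\gamma$. There is a kernel $k^\circ$ such that $k^\circ$ and $k-k^\circ$ are positive semidefinite, and

$$\mathbb Ek^\circ(x,x)\gtrsim1,\qquad |k^\circ(x,x')|\lesssim|\langle x,x'\rangle|^j .$$

In cases (ii) and (iii), take $a_j\langle x,x'\rangle^j$. For the Gaussian kernel, take $e^{-b|x|^2-b|x'|^2}(2b\langle x,x'\rangle)^j/j!$. The Laplace kernel is a fixed mixture of Gaussian kernels over $b$. For it, integrate the last expression over a compact subinterval of $(0,\infty)$ of positive mixing mass.

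Let $L^\circ\preceq L$ be the integral operator of $k^\circ$. Monotonicity of eigenvalues and (17) give

$$\sum_{i>2n}\lambda_i\ge\operatorname{tr}L^\circ-\sqrt{2n}\,\|L^\circ\|_{\mathrm{HS}}\ge c-C\sqrt{nd^{-j}}\gtrsim1. \qquad∎$$

### B.2 The spectrum under a Poincaré inequality

**Lemma 12.** Fix $j\ge0$. Under Assumption 5 without part (b), $D_j\asymp d^j$ and $\lambda_{D_j+1}\lesssim d^{-j-1}$. With part (b), also $\lambda_{D_j}\gtrsim d^{-j}$. In that case $|\mathcal I_j|\asymp d^j$, and $\lambda_i\asymp d^{-j}$ for $i\in\mathcal I_j$.

*Proof.* The Gaussian kernel is $w(x)w(x')e^{2b\langle x,x'\rangle}$ with $w\asymp1$ on the ball. By the min–max principle, the factors $w$ change each eigenvalue by a bounded factor. We may thus assume $k=\Phi(\langle x,x'\rangle)$. Then $L=JJ^*$, where

$$JW=\sum_l\sqrt{a_l}\,\langle W_l,x^{\otimes l}\rangle,\qquad |W|^2=\sum_l|W_l|^2 .$$

Clearly $D_j\le\binom{d+j}j$. Conversely, $D_j$ is at least the rank of the kernel $\langle x,x'\rangle^j$. By Cauchy–Schwarz and (17), that rank is at least $(\mathbb E|x|^{2j})^2/\mathbb E\langle x,x'\rangle^{2j}\gtrsim d^j$. Here (17) applies by Lemma 14.

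Let $W$ have finitely many nonzero terms, and put $F=JW$. On the ball,

$$|\nabla^qF|\le\sum_l\sqrt{a_l}\,l^q|W_l|\le C_q|W|.$$

Choosing coefficients from the top degree downwards, we find a polynomial $\Pi W$ of degree at most $j$, linear in $W$, such that $\mathbb E\nabla^q(F-\Pi W)=0$ for $q=0,\dots,j$. Applying the Poincaré inequality entrywise $j+1$ times gives

$$\|JW-\Pi W\|^2\le(C/d)^{j+1}\,\mathbb E|\nabla^{j+1}F|^2\lesssim d^{-j-1}|W|^2. \tag{18}$$

This extends to all $W$ by density. Since $\Pi$ has rank at most $D_j$ as a map into $L^2$, we get $\lambda_{D_j+1}\lesssim d^{-j-1}$.

Under (b), the minimum-norm preimages under $J$ of the polynomials of degree at most $j$ form a $D_j$-dimensional space on which $\|JW\|^2\gtrsim d^{-j}|W|^2$. Hence $\lambda_{D_j}\gtrsim d^{-j}$. ∎

*Examples for Assumption 5.* The Poincaré inequalities for the sphere and the cube are classical, so it remains to check (b). On the sphere, expand $F$ in harmonic polynomials. The tensors $W_l$ are then symmetric and traceless, and

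$$\|F\|^2=\sum_{l\le j}\frac{l!\,|W_l|^2}{d(d+2)\cdots(d+2l-2)}.$$

On the cube, put $\xi=\sqrt d\,x$ and expand $F=\sum_{|\mathbf a|\le j}c_{\mathbf a}p_{\mathbf a}(\xi)$ in orthonormal Legendre products. The derivative $\partial_\xi^{\mathbf b}F(0)$ is a sum, with bounded weights, of the $O(d^{j-|\mathbf b|})$ coefficients with $\mathbf a\ge\mathbf b$. Each $\mathbf a$ dominates at most $2^j$ indices $\mathbf b$. By Cauchy–Schwarz,

$$\sum_{|\mathbf b|=l}|\partial_\xi^{\mathbf b}F(0)|^2\lesssim d^{j-l}\|F\|^2 .$$

So $W_l=\nabla_x^lF(0)/l!$ satisfies (b).

A density bounded above and below changes $L^2$ norms and variances by bounded factors. It also preserves $\mathbb E\langle x,v\rangle^2\lesssim1/d$ for unit $v$, which bounds the mean. A well-conditioned linear map changes gradients and tensor norms of fixed order by bounded factors. Both operations therefore preserve (a) and (b).

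### B.3 Proof of Theorem 6

**Step 1: the learning curve.** Lemma 14, Proposition 5, Theorem 4 and Corollary 2(ii) give $\mathcal E=(1+o_{\mathbb P}(1))\mathcal R$. The proof of Theorem 4 also gives $1-\nu\gtrsim1$ and $\lambda_*\asymp t$, where $d^{-q-1}<t\le d^{-q}$. By Lemma 12,

$$\mathcal N_2(\lambda_*)\le D_q+\lambda_*^{-2}\kappa^2\lambda_{D_q+1}\lesssim d^q+t^{-2}d^{-q-1}.$$

The blocks $\mathcal I_q$ and $\mathcal I_{q+1}$ give the matching lower bound. Next,

$$\mathcal M_2(\lambda_*)=\sum_i\frac{\lambda_*^2\lambda_i^s}{(\lambda_i+\lambda_*)^2}\,\lambda_i^{-s}f_i^2 .$$

The fraction is $O(t^2d^{(2-\tilde s)q})$ for $i\le D_q$ and $O(d^{-(q+1)\tilde s})$ for $i>D_q$. If $s\le2$, the same two blocks give matching lower bounds. If $s>2$, both upper bounds are $O(t^2)$, and $\mathcal I_0$ contributes at least $ct^2$. This proves (5).

**Step 2: optimization.** We have $p\tilde s\le\gamma-p<1+(p+1)\tilde s$. Since $\tilde s\le2$, this implies $p\tilde s\le\zeta$ and $\gamma-p-1<\zeta$. There are three cases.

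- If $q<p$, the last term of (5) is at least $d^{-p\tilde s}\ge d^{-\zeta}$.
- If $q>p$, the first term is at least $d^{p+1-\gamma}\gg d^{-\zeta}$.
- If $q=p$, the outer terms are $d^{p-\gamma}$ and $d^{-(p+1)\tilde s}$. The geometric mean of the middle terms is $d^{-(\gamma-p+1+p\tilde s)/2}$.

Thus $\mathcal R\gtrsim d^{-\zeta}$ in every case.

Now let $l=p+(\zeta-p\tilde s)/2$. Then $p\le l<p+1$ and $l<\gamma$. At $\lambda=d^{-l}$, the third term of (5) equals $d^{-\zeta}$. The second is $d^{\zeta-(\gamma-p+1+p\tilde s)}\le d^{-\zeta}$, and the outer terms are at most $d^{-\zeta}$. This proves (ii).

**Step 3: the constant.** Under the hypothesis of (iii), $\zeta>p\tilde s$, so $p<l<p+1$. The three cases above show that $\mathcal R(\lambda)=O(d^{-\zeta})$ forces $\lambda\asymp d^{-l}$. For such $\lambda$ we have $\lambda_*\sim\lambda$, $\nu\to0$ and $\lambda_{D_p+1}\ll\lambda\ll\lambda_{D_p}$. The outer terms of (5) are negligible, so

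$$\mathcal R(\lambda)\sim\frac{\sigma^2}{n\lambda^2}\sum_{i>D_p}\lambda_i^2+\lambda^2\sum_{i\le D_p}\frac{f_i^2}{\lambda_i^2}.$$

The two sums have orders $d^{-p-1}$ and $d^{(2-\tilde s)p}$. The minimizer of the right side is therefore of order $d^{-l}$, and its minimum is the stated expression. ∎

## Appendix C. Proof of the minimax statements

*Proof of Theorem 7.* We use Assouad's method. For $j\in\{p_0,p_0+1\}$ and $\tau\in\{\pm1\}^{D_j}$, let

$$f_\tau=b\sum_{i\le D_j}\tau_ie_i,\qquad b^2=\min\Big\{\frac{\sigma^2}{4n},\ \frac{R^2\lambda_{D_j}^s}{D_j}\Big\}.$$

These functions lie in the source ball. Flipping one sign changes the law of the data by at most $2nb^2/\sigma^2\le1/2$ in Kullback–Leibler divergence, and hence by at most $1/2$ in total variation.

Let $\tau$ be uniform, and let $H$ count the indices at which the sign of $\langle\hat f,e_i\rangle$ differs from $\tau_i$. Then $\mathbb EH\ge D_j/4$. Since $H\le D_j$, we have $\mathbb P(H\ge D_j/8)\ge1/7$. Moreover, $\|\hat f-f_\tau\|^2\ge b^2H$, and by Lemma 12,

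$$b^2D_j\asymp\min\{d^{j-\gamma},d^{-js}\}.$$

This is $d^{p_0-\gamma}$ for $j=p_0$ and $d^{-(p_0+1)s}$ for $j=p_0+1$. The lower bound follows.

If $s\le1$, the middle term of $\zeta$ is at least the average of the other two, so $\zeta=\zeta_0$. The upper bound in Theorem 6 uses only $\|f\|_{[\mathcal H]^s}\le R$, and the constants in Theorem 1 do not depend on $f$. So KRR attains the rate uniformly.

If $s\ge1$, then $\|f\|_\infty\le\kappa^sR$. The estimator $\sum_{i\le D_{p_0}}\big(n^{-1}\sum_my_me_i(x_m)\big)e_i$ has expected risk at most

$$(\sigma^2+\kappa^{2s}R^2)\frac{D_{p_0}}n+R^2\lambda_{D_{p_0}+1}^s\lesssim d^{-\zeta_0}. \tag{19}$$

This completes the proof. ∎

*Proof of Proposition 8.* Assumption 5(a) holds. The bound (19) does not use part (b), and with $s=1$, $\gamma=3$ it gives $O(d^{-2})$.

We claim that $\lambda_{d+1}\asymp d^{-5/3}$. The kernel $a_0+a_1\langle x,x'\rangle$ has $d+1$ eigenvalues of size at least $cd^{-5/3}$, which gives the lower bound. For the upper bound, take $j=1$ in (18). The coefficient of the first coordinate in $\Pi W$ is $\mathbb E\partial_1F=O(|W|)$. Deleting that term leaves an operator of rank at most $d$ within $O(d^{-5/6})$ of $J$. This proves the claim.

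The products of two distinct coordinates other than the first are orthogonal, each with squared norm $1/(9d^2)$. Hence at least $cd^2$ eigenvalues of $L$ exceed $cd^{-2}$.

Take $f=\lambda_{d+1}^{1/2}e_{d+1}$. If $\lambda_*\ge d^{-5/3}$, then $\mathcal M_2(\lambda_*)\gtrsim d^{-5/3}$. Otherwise,

$$\nu\ge\frac{\mathcal N_2(d^{-5/3})}n\gtrsim d^{-3}\cdot d^2\cdot d^{-2/3}=d^{-5/3}.$$

So $\mathcal R(\lambda)\gtrsim d^{-5/3}$ for all $\lambda\in[0,1]$. Proposition 5 and Theorem 4 transfer this bound to $\mathcal E(\lambda)$. ∎

## Appendix D. Auxiliary results

**Lemma 13 (Operator Bernstein inequality; Minsker, 2017; Lin and Cevher, 2020).** Let $A_1,\dots,A_N$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose that $\|A_i\|\le B$ and $\mathbb EA_i^2\preceq V$, with $V$ of trace class. For $\beta\in(0,1)$, with probability at least $1-\beta$,

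$$\Big\|\frac1N\sum_iA_i\Big\|\le\frac{2B\ell}{3N}+\sqrt{\frac{2\|V\|\ell}N},\qquad \ell=\ln\frac{4\operatorname{tr}V}{\beta\|V\|}.$$

**Lemma 14 (Gromov and Milman, 1983; Ledoux, 2001, Section 3.1).** Suppose that a probability measure $\mu$ on a Euclidean space satisfies $\operatorname{Var}_\mu F\le C_P\,\mathbb E|\nabla F|^2$ for all smooth $F$. There is an absolute constant $C$ such that, whenever $\mu(A)\ge1/2$ and $t>0$,

$$\mu\{x:\operatorname{dist}(x,A)>t\}\le Ce^{-t/(C\sqrt{C_P})}.$$

## References

- Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.
- A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.
- B. Bordelon, A. Canatar and C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.
- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
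- C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.
- C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.* 52(6), 2024.
- N. El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.*, 2009.
- S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- M. Gromov and V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
- H. Hu and Y. M. Lu. Sharp asymptotics of kernel ridge regression beyond the linear regime. arXiv:2205.06798, 2022.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
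- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. *NeurIPS*, 2020.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- J. Lin and V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR*, 2020.
- C. Louart and R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295, 2018.
- W. Lu, J. Ding, H. Zhang and Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915, 2024.
- W. Lu, Q. Lin, Y. Xia and D. Huang. Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212, 2026.
- R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
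- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
- P. Pandit, Z. Wang and Y. Zhu. Universality of kernel random matrices and kernel regression in the quadratic regime. Preprint, 2024.
- L. Rizzi, A. Wortsman Zurich and B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.
- P. Sollich. Learning curves for Gaussian processes. *NIPS 11*, 1999.
- L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu and J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. *NeurIPS*, 2022.
- P. Yaskov. Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.*, 2016.
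- H. Zhang, Y. Li, W. Lu and Q. Lin. Optimal rates of kernel ridge regression under source condition in large dimensions. arXiv:2401.01270, 2024.
- Y. Zhou, Y. Li, Y. Cheng and Q. Lin. Large dimensional kernel ridge regression: extending to product kernels. arXiv:2605.14524, 2026.
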